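# Optimal Mini-Batch Risk Estimators for Balancing Error Rates in Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive and Unlabeled (PU) learning trains a binary classifier without labeled negatives. The DC-PU risk of Li et al. balances the two error rates by flooring the negative-class risk at the positive-class risk, and it is evaluated on mini-batches. We determine how well this risk, or the worst-class error, can be minimized through the expectation of *any* fixed function of the predictions on a batch. We assume a known class prior and the zero-one loss, and take the worst case over problems and hypothesis classes.

Let $B$ be the smaller of the numbers of positive and unlabeled points in a batch. The optimal approximation ratio is
$$1+\frac{\pi\beta_*+o(1)}{B\log B}$$
for every prior, where $\beta_*=0.2801\ldots$ is Bernstein's constant. For priors other than $1/2$, the optimal excess risk is $\Theta(1/(B\log B))$, whereas the batch version of the DC-PU estimator leaves $\Theta(B^{-1/2})$. At prior $1/2$, and only there, enlarging the unlabeled part of the batch alone drives the excess to zero. For priors other than $1/2$, we also find the trade-off between accuracy and the estimator's range. The bounds do not cover methods that carry a dual variable between batches.

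## 1 Introduction

**P**ositive and **U**nlabeled (**PU**) learning is binary classification from a sample of positives and a sample of the whole population. A common approach rewrites the risk in terms of these two samples, as in uPU [2] and nnPU [3], and minimizes the resulting estimator over mini-batches.

Li et al. [1] observed that nnPU can have very different error rates on the two classes. Their DC-PU estimator replaces the zero floor of nnPU with the positive-class risk. They bound its bias by an exponentially small term [1, Theorem 3.2]. That argument needs the negative-class risk to exceed the positive-class risk by a fixed margin. It therefore excludes balanced classifiers, which lie exactly on the corner of the maximum.

In this paper, we ask **how far a mini-batch estimator of the balanced risk can be improved** without that margin. Bernstein's theorem on approximating $|x|$ suggests the answer $1/B$, the order of the least possible bias. But a training objective only has to rank classifiers correctly, so it may estimate any increasing transform of the risk. We show that this freedom gains exactly one logarithm. Our contributions are as follows.

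- We construct an estimator with the asymptotically optimal approximation ratio and prove a matching lower bound, including the constant (Theorem 3.3).
- We determine the order of the optimal excess risk for every fixed prior and every pair of batch sizes of at least two (Theorem 3.4).
- For priors other than $1/2$, we determine the accuracy available at each range from $B^8$ to $e^B$ (Theorem 3.5).

## 2 Preliminaries and Analysis

In this section, we define mini-batch risk estimators and evaluate the one given by DC-PU.

### 2.1 Preliminaries of PU learning

**Problem setup** We use the two-sample setting with a known class prior $\pi_p\in(0,1)$. The symbol $\pi$ alone denotes $3.14\ldots$. For a classifier $g:\mathcal X\to\{\pm1\}$, let $a=R_p^+(g)$ be its false negative rate and $b=R_n^-(g)$ its false positive rate. Write $z=(a,b)\in[0,1]^2$. The probability that $g$ predicts $+1$ on an unlabeled point is
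$$u=\pi_p(1-a)+(1-\pi_p)b .$$
For $\kappa\in(0,1]$, the **balanced risk** is
$$W(z)=a+\kappa(b-a)_+=\max\{a,\tilde b\},\qquad \tilde b=(1-\kappa)a+\kappa b. \tag{1}$$
The choice $\kappa=1-\pi_p$ gives the population form of the DC-PU risk [1, Eq. (7)], whose floor is $\omega=(1-\pi_p)a$. The choice $\kappa=1$ gives the worst-class error. Positive constants $c,C$, and those implicit in $\asymp$ and $\Theta$, depend only on $\pi_p$ and $\kappa$.

**Risk estimators** A batch consists of $B_p$ positive and $B_u$ unlabeled points, all independent. Put $B=\min(B_p,B_u)$. A *batch estimator* is any real function $L$ of the predictions of $g$ on the batch. With fresh batches, the training objective is its expectation $F_L(z)$. We measure its quality by
$$\begin{aligned}
\mathrm{exc}(L)&=\sup\{W(z)-W(z'):F_L(z)\le F_L(z')\},\\
\mathrm{rat}(L)&=\inf\{\rho:\ F_L(z)\le F_L(z')\text{ implies }W(z)\le\rho W(z')\}.
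\end{aligned}$$
Any two points of the square are the error rates of two classifiers on a common problem. Hence these quantities are the worst-case excess risk and approximation ratio of a minimizer of $F_L$, over all problems and hypothesis classes. They measure the error that remains with unlimited data and exact optimization.

### 2.2 Observations of DC-PU

Let $\hat a,\hat u$ be the batch frequencies, and let $\hat b=(\hat u-\pi_p(1-\hat a))/(1-\pi_p)$. Define
$$L_{\rm DC}=\hat a+\kappa(\hat b-\hat a)_+ .$$
For $\kappa=1-\pi_p$, this is the estimator analyzed in [1, Section 3.2], computed on one batch.

**Proposition 2.1.** *For $B\ge C$,*
$$\mathrm{exc}(L_{\rm DC})\asymp \frac{|1-2\pi_p|}{\sqrt{B_p}}+\frac1{\sqrt{B_u}}.$$

In the example that proves the lower bound, the objective prefers an unbalanced classifier to a balanced one with smaller $W$. The reason is that its upward bias is concentrated near balance.

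## 3 Optimal Balancing with Mini-Batches

In this section, we construct a better estimator and show that it is asymptotically optimal.

### 3.1 PC-PU Risk Estimator

We estimate $W^B$ in place of $W$. With $x=(\tilde b-a)/(\tilde b+a)$,
$$W^B=\Big(\frac{a+\tilde b}{2}\Big)^B(1+|x|)^B=a^B+\tilde b^B-\Big(\frac{a+\tilde b}{2}\Big)^B(1-|x|)^B .$$
Dropping the last term gives a power sum with ratio $2^{1/B}$. To improve on it, let $P$ minimize
$$\sup_{|x|\le1}\frac{|P(x)-(1-|x|)^B|}{(1+|x|)^B}$$
over real polynomials of degree at most $B$. Substituting $P(x)$ for $(1-|x|)^B$ gives a homogeneous polynomial $H(a,b)=\sum_{j=0}^B h_ja^jb^{B-j}$.

Pair the first $B$ positive points with the first $B$ unlabeled points. With $\ell$ the loss, put
$$\hat a_i=\ell(g(\mathbf x_i^p),+1),\qquad \hat b_i=\frac{\ell(g(\mathbf x_i^u),-1)-\pi_p\,\ell(g(\mathbf x_i^p),-1)}{1-\pi_p}.$$
The **p**ower-**c**orrected estimator, **PC-PU**, is
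$$L_{\rm PC}=\sum_{j=0}^Bh_j\prod_{i\le j}\hat a_i\prod_{j<i\le B}\hat b_i. \tag{2}$$
The pairs are independent, so its expectation is $H(R_p^+,R_n^-)$.

### 3.2 Theoretical Analysis

All proofs are in Appendix A. Bernstein's constant is
$$\beta_*=\inf_f\ \sup_{s\in\mathbb R}\big||s|-f(s)\big|=0.2801\ldots,$$
where $f$ ranges over entire functions of exponential type at most one [8, 9, 10].

We first describe the available objectives.

**Lemma 3.1.** *The functions $F_L$ are exactly the polynomials in $(a,u)$ of degree at most $B_p$ in $a$ and $B_u$ in $u$. Suppose such a polynomial has degree at most $D\le B$ in each variable and modulus at most one for $(a,u)\in[0,1]^2$. Then it equals $F_L$ for some $L$ with $|L|\le(B+1)^2e^{2D^2/B}$.*

The next lemma solves the approximation problem behind (2).

**Lemma 3.2.** *Fix $\delta>0$ and an interval $J$ with $[-\delta,\delta]\subseteq J\subseteq[-1,1]$. Let*
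$$E_D=\inf_q\ \sup_{x\in J}\Big|\log\frac{q(x)}{(1+|x|)^D}\Big|,$$
*where $q$ ranges over polynomials of degree at most $D$ that are positive on $J$. Then, as $D\to\infty$,*
$$E_D=(1+o(1))\frac{\pi\beta_*}{2\log D}.$$

From these lemmas we obtain the optimal ratio.

**Theorem 3.3.** *Fix $\pi_p$ and $\kappa$. As $B\to\infty$, uniformly in $\max(B_p,B_u)$,*
$$\inf_L\mathrm{rat}(L)=1+\frac{\pi\beta_*+o(1)}{B\log B},$$
*and $\mathrm{rat}(L_{\rm PC})$ has the same expansion.*

The constant $\pi\beta_*\approx0.880$ depends on neither $\pi_p$ nor $\kappa$. Since $H$ is homogeneous, the guarantee for PC-PU also holds when $a,b$ are the finite class risks of any non-negative surrogate loss.

The lower bound in Theorem 3.3 uses classifiers with very small errors. The next one compares only classifiers whose risks are bounded away from zero.

**Theorem 3.4.** *For all $B_p,B_u\ge2$,*
$$\inf_L\mathrm{exc}(L)\asymp\begin{cases}\dfrac1{B\log B},&\pi_p\ne1/2,\\[2ex]\dfrac1{B_u+B\log B},&\pi_p=1/2.\end{cases}$$
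*Moreover, for every prior, any objective $F(a,b)$ that is a polynomial of degree at most $B_u$ in $b$ for each fixed $a$ has excess at least $c/(B_u\log B_u)$.*

Thus unlabeled points cannot make up for a shortage of positives in the batch, unless $\pi_p=1/2$. The last statement allows the objective to know the positive-class risk exactly, which idealizes the moving-average floor of [1].

Finally, we limit the size of the estimator relative to the differences it must detect. Let $\mathcal E(m)$ be the infimum of those $\varepsilon$ for which some $L$ satisfies
$$|L|\le e^m,\qquad W(z)\ge W(z')+\varepsilon\ \Longrightarrow\ F_L(z)\ge F_L(z')+1. \tag{3}$$
We call $e^m$ the *range*.

**Theorem 3.5.** *If $\pi_p\ne1/2$, $B\ge C$ and $8\log B\le m\le B$, then*
$$\mathcal E(m)\asymp\frac1{\sqrt{Bm}+m\log m}.$$

With a range polynomial in $B$, DC-PU can therefore be improved by a factor of order $\sqrt{\log B}$ and no more. The optimal order $1/(B\log B)$ requires exponential range.

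## 4 Related Works

PU risk estimators include uPU [2], nnPU [3] and DC-PU [1]. Kiryo et al. [3] note that mini-batch training minimizes an upper bound on their corrected risk. For distributionally robust objectives, Levy et al. [4] bound the bias of the plug-in batch estimator, with order $B^{-1/2}$ for conditional value at risk. These results concern particular estimators.

The closest general framework is multi-observation elicitation [5], which uses the polynomial form of expected batch losses to show that certain targets cannot be elicited exactly. Unbiased estimation of a polynomial approximation to $|x|$ is the method of Cai and Low [6], and we use it in Theorems 3.4 and 3.5. Approximating a norm by a root of a polynomial is studied by Barvinok [7].

Our analytic tools come from approximation theory. Rescaling polynomials to entire functions is Bernstein's method, and weighted versions appear in [10]. The density theorems of Varjú [11] and of Benko and Kroó [12] give qualitative approximation by homogeneous polynomials on symmetric convex curves. The logarithm in our rates is the one known for the weight $e^{-|x|}$ from Nevai and Totik [13] and Lubinsky [14]. Our construction uses the generating function of the Mittag-Leffler polynomials [15].

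In contrast to these works, we obtain optimal rates over all batch estimators when only the induced ranking matters. We know of no earlier result of this kind for the DC-PU risk or the worst-class error, and of no earlier statement of the constant in Lemma 3.2.

## 5 Conclusion

We determined how accurately a fixed mini-batch objective can minimize the DC-PU risk or the worst-class error. For priors other than $1/2$, the excess $B^{-1/2}$ of the DC-PU batch estimator can be reduced to order $(B\log B)^{-1/2}$ with polynomial range, and to order $1/(B\log B)$ with unrestricted range. Neither order can be improved. At every prior and finite batch size, the optimal excess is positive.

## A Proof of Theorems

### A.1 Auxiliary Results

We use the following classical facts [16]. Here $q$ has degree at most $D$, and $\Gamma_y$ is the ellipse $|w|+|1-w|=\cosh y$.

- **(F1)** If $|q|\le1$ on $[-\delta,\delta]$, then $|q(x)|\le(2|x|/\delta)^D$ for real $|x|\ge\delta$. If $|q|\le1$ on $[0,1]$, then $|q|\le e^{Dy}$ on $\Gamma_y$ for $y\ge0$.
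- **(F2)** A real polynomial of any degree that is bounded by $M$ on $\Gamma_y$, $y>0$, can be approximated on $[0,1]$ to within $2Me^{-Dy}/(e^y-1)$ by one of degree at most $D$.
- **(F3)** On an interval of length $l$, $\max|q'|\le(2D^2/l)\max|q|$.
- **(F4)** On a fixed bounded interval, $x_+$ can be approximated to within $C/D$ by a polynomial of degree at most $D$.

All the optimality lower bounds rest on the following estimate.

**Lemma A.1.** *Let $q$ be a real polynomial of degree at most $D$ with $|q(x)|\le(|x|+r)e^{K|x|}$ on $[-\delta,\delta]$, where $r,K>0$. For complex $w$ with $|w|<R\le\delta$,*
$$|q(w)|\le\sqrt2\,(|w|+r)\exp\left\{KR+\frac{2|\operatorname{Im}w|}{\pi(1-|w|/R)^2}\Big(K\log\frac{e\delta}{R}+\frac{2D}{\delta}\Big)\right\}.$$

*Proof.* By (F1), $|q(s)|\le\sqrt2\,|s+ir|\,e^{\Omega(s)}$ for all real $s$, where
$$\Omega(s)=K\min(|s|,\delta)+D\log(2|s|/\delta)\,\mathbb I(|s|>\delta).$$
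By symmetry and continuity we may assume $\operatorname{Im}w>0$.

For any $\zeta$, the value $\log|w-\zeta|$ is at most the Poisson integral of $\log|s-\zeta|$, with equality if $\operatorname{Im}\zeta\le0$. Factoring $q$ therefore gives
$$\log\frac{|q(w)|}{\sqrt2\,|w+ir|}\le\frac{\operatorname{Im}w}{\pi}\int_{\mathbb R}\frac{\Omega(s)}{|s-w|^2}\,ds .$$
The part $|s|\le R$ contributes at most $KR$. Elsewhere $|s-w|\ge(1-|w|/R)|s|$, and
$$\int_R^\infty\frac{\Omega(s)}{s^2}\,ds=K\log\frac{e\delta}R+\frac{D(1+\log2)}{\delta}.\qquad\square$$

We also use the two directions
$$v^u=(0,1),\qquad v^p=(1-\pi_p,\pi_p)$$
in the $(a,b)$-plane. Along $v^u$ the variable $a$ is constant, and along $v^p$ the variable $u$ is constant. By Lemma 3.1, $F_L$ has degree at most $B_u$ on lines parallel to $v^u$, and at most $B_p$ on lines parallel to $v^p$.

### A.2 Proof of Proposition 2.1

*Proof.* Let $s$ denote the claimed rate and put $d=b-a$. Its unbiased estimate is
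$$\hat d=\hat b-\hat a=\frac{\hat u-\pi_p+(2\pi_p-1)\hat a}{1-\pi_p},$$
which has variance at most $Cs^2$. Hence $0\le F_{L_{\rm DC}}-W\le Cs$, and the upper bound follows.

At $z'=(1/4,1/4)$ we have $u\in[1/4,3/4]$. There $\hat d$ is a sum of independent centered terms with $\mathbb E\hat d^2\asymp s^2$ and $\mathbb E\hat d^4\le Cs^4$. Hölder's inequality gives
$$2\,\mathbb E\hat d_+=\mathbb E|\hat d|\ge(\mathbb E\hat d^2)^{3/2}(\mathbb E\hat d^4)^{-1/2}\ge cs .$$
So $F_{L_{\rm DC}}(z')\ge1/4+c_1s$ for some constant $c_1>0$.

At $z=(a,0)$ with $a\ge1/4$, we have $\hat d_+\le(\hat d-d)^2/(4a)$, so $F_{L_{\rm DC}}(z)\le a+Cs^2$. Take $a=1/4+c_1s/2$. For large $B$, the objective prefers $z$ to $z'$, although $W(z)-W(z')=c_1s/2$. $\square$

### A.3 Proof of Lemma 3.1

*Proof.* The counts $B_p\hat a$ and $B_u\hat u$ are independent binomials, and they are sufficient for $(a,u)$. Their joint probabilities form the tensor Bernstein basis of the stated polynomial space. This proves the first claim. It also shows that $L$ can be taken to be the Bernstein coefficient indexed by the two counts.

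For the second claim we use only $B$ points from each sample. Consider first one variable. Let
$$G(x)=\sum_kc_k\binom Bkx^k(1-x)^{B-k}$$
have degree at most $D$ and modulus at most one on $[0,1]$. Clearly $|c_0|,|c_B|\le1$. For $0<k<B$, set $r=k/(B-k)$ and use
$$\sum_jc_j\binom Bj\zeta^j=(1+\zeta)^BG\Big(\frac{\zeta}{1+\zeta}\Big).$$
If $|\zeta|=r$ and $\zeta\neq-1$, then $\zeta/(1+\zeta)\in\Gamma_y$ with $\cosh y=(1+r)/|1+\zeta|$. By (F1), the right side has modulus at most $(1+r)^Be^{Dy}/\cosh^By$. For $\theta=D/B\le 1$,
$$\sup_{y\ge0}(\theta y-\log\cosh y)=\tfrac{1+\theta}2\log(1+\theta)+\tfrac{1-\theta}2\log(1-\theta)\le\theta^2 .$$
Also $\binom Bkr^k(1+r)^{-B}\ge1/(B+1)$, because $k$ is a mode of the binomial law with parameters $B$ and $k/B$. Cauchy's estimate now gives $|c_k|\le(B+1)e^{D^2/B}$. Applying this to each variable in turn proves the claim. $\square$

### A.4 Proof of Lemma 3.2

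*Proof.* **Lower bound.** Put $\sigma=\frac2\pi D\log D$ and $\lambda=D/\sigma=\pi/(2\log D)$. Suppose $\liminf E_D/\lambda<\beta_*$. Then, for some $0<\eta<\beta_*$ and infinitely many $D$, there is $q_D$ of degree at most $D$ with
$$|q_D(x)-(1+|x|)^D|\le\eta\lambda(1+|x|)^D\qquad(|x|\le\delta). \tag{4}$$
In particular, $|q_D(x)-1|/D\le(|x|+\eta/\sigma)e^{D|x|}$ on this interval.

Let $f_D(w)=(q_D(w/\sigma)-1)/\lambda$. Apply Lemma A.1 to $(q_D-1)/D$ with $K=D$ and $R=1/(D\sqrt{\log D})$. We have
$$KR\to0,\qquad \sigma R\to\infty,\qquad \frac2{\pi\sigma}\Big(D\log\frac{e\delta}R+\frac{2D}\delta\Big)\to1 .$$
Hence $|f_D(w)|\le\sqrt2(|w|+\eta)e^{|\operatorname{Im}w|+o(1)}$, uniformly on compact sets. By Montel's theorem, a subsequence converges to an entire function $f$ of exponential type at most one.

For real $s$, we have $((1+|s|/\sigma)^D-1)/\lambda\to|s|$. So (4) gives $|f(s)-|s||\le\eta<\beta_*$ for all real $s$, a contradiction.

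**Upper bound.** Fix $\eta\in(0,1/2)$. In this part, set
$$K=(1-\eta)D,\quad N=\Big\lfloor\frac D{\log D}\Big\rfloor,\quad \nu_0=\frac2\pi(1-\eta)K\log D,\quad \sigma=\frac{\nu_0}{1+1/D},\quad\lambda=\frac D\sigma .$$

*Step 1: approximate $e^{-\lambda|s|}$ by a band-limited function.* Choose $f$ of type at most one, real on $\mathbb R$, with $|f(s)-|s||\le\beta_*+\eta$. The function $h(s)=e^{-\lambda|s|}+\lambda|s|$ is twice continuously differentiable, with $|h''|\le\lambda^2$.

Let $\chi$ be the probability density proportional to $(\sin(s/4)/s)^4$. It is even, and $|\chi(s+iy)|\le Ce^{|y|}(1+|s|)^{-4}$. Therefore $h*\chi$ is entire of type at most one, and $|h*\chi-h|\le C\lambda^2$ on $\mathbb R$. Define
$$\phi(s)=\big((h*\chi)(s)-\lambda f(s)\big)\frac{\sin(s/D)}{s/D}.$$
Multiplying $e^{-\lambda|s|}$ by the last factor changes it by at most $(\lambda D)^{-2}$. Hence
$$\sup_{s\in\mathbb R}|\phi(s)-e^{-\lambda|s|}|\le(\beta_*+\eta+o(1))\lambda. \tag{5}$$
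The function $\phi$ has type at most $1+1/D$ and $L^2$ norm $O(\sqrt D)$. By the Paley–Wiener theorem and Cauchy–Schwarz,
$$\phi(s)=\int_{|\xi|\le1+1/D}\psi(\xi)e^{i\xi s}\,d\xi,\qquad\|\psi\|_1=O(\sqrt D). \tag{6}$$

*Step 2: replace exponentials by polynomials.* For $|t|<1$, expand
$$\exp\Big(\frac{2iKx}{\pi}\log\frac{1+t}{1-t}\Big)=\sum_{n\ge0}g_n(x)t^n .$$
The logarithm vanishes at $t=0$, so $g_n$ is a polynomial of degree at most $n$. The imaginary part of the logarithm lies in $(-\pi/2,\pi/2)$. Cauchy's estimate therefore gives $|g_n(x)|\le e^{K|x|}$ for real $x$.

For $|\nu|\le\nu_0$, take $t=\tanh(\pi\nu/(4K))$. The left side becomes $e^{i\nu x}$, and $1-|t|\ge D^{\eta-1}$. Thus
$$\Big|e^{i\nu x}-\sum_{n\le N}g_n(x)t^n\Big|\le D\exp(-D^\eta/\log D)\,e^{K|x|}.$$
Insert this in (6) with $\nu=\xi\sigma$ and take real parts. We obtain a real polynomial $P$ of degree at most $N$ with
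$$|P(x)-\phi(\sigma x)|\le o(1/D)\,e^{K|x|}\qquad(x\in\mathbb R). \tag{7}$$

*Step 3: bound the relative error.* Let $q(x)=(1+x)^D+(1-x)^D-P(x)$, so that
$$q(x)-(1+|x|)^D=(1-|x|)^D-P(x).$$
For $|x|\le\eta$, we have $e^{K|x|}\le(1+|x|)^D$ and $|(1-|x|)^D-e^{-D|x|}|\le1/D$. Since $\lambda\sigma=D$, (5) and (7) bound the relative error there by $(\beta_*+\eta+o(1))\lambda$.

For $\eta\le|x|\le1$, (5), (7) and (F1) give
$$|P(x)|\le3e^{K\eta}(2/\eta)^N=e^{D(\eta-\eta^2)+o(D)}.$$
Meanwhile $(1+|x|)^D\ge e^{D(\eta-\eta^2/2)}$, so the relative error is exponentially small on this range.

Finally, $\lambda\sim\pi/(2(1-\eta)^2\log D)$. Let $D\to\infty$ and then $\eta\to0$. $\square$

### A.5 Proof of Theorem 3.3

*Proof.* **Upper bound.** The construction in A.4 bounds the minimum that defines $P$ in Section 3.1. Hence
$$|\log(H/W^B)|\le E:=(1+o(1))\frac{\pi\beta_*}{2\log B}$$
on the non-negative quadrant minus the origin. If $H(z)\le H(z')$, then $W(z)\le e^{2E/B}W(z')$, as required.

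**Lower bound.** Let $\rho=\mathrm{rat}(L)<\infty$. Then $W(z)>\rho W(z')$ implies $F_L(z)>F_L(z')$. In particular, $F_L$ is not constant. Let $G$ be the nonzero homogeneous part of $F_L-F_L(0,0)$ of lowest degree in $(a,b)$, and let $D\ge1$ be that degree.

Scale two points of the quadrant towards the origin. Since $W$ is homogeneous,
$$W(z)>\rho W(z')\ \Longrightarrow\ G(z)\ge G(z').$$
Taking $z'=0$ shows that $G\ge0$ on the quadrant. If $W(z)=W(z')=1$, apply the implication to $\rho'z$ and $z'$ and let $\rho'\downarrow\rho$. This gives $\rho^DG(z)\ge G(z')$. As $G$ is not identically zero, it is positive on $\{W=1\}$, and
$$\max_{W=1}G\le\rho^D\min_{W=1}G. \tag{8}$$

The coefficient of $s^D$ in $F_L(sv)$ is $G(v)$, which is positive for both $v=v^u$ and $v=v^p$. Hence $D\le B$.

Now restrict $G$ to the segment $a=1-x$, $\tilde b=1+x$. This segment lies in the quadrant for $x\in J=[-\kappa/(2-\kappa),1]$, and $W=1+|x|$ on it. After multiplying $G$ by a suitable constant, (8) gives $2E_D\le D\log\rho$. Therefore
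$$\log\rho\ge\min_{1\le D\le B}\frac{2E_D}{D}.$$
Each $E_D$ is positive, because $(1+|x|)^D$ is not a polynomial on $J$ and the polynomials of degree at most $D$ form a closed set. By Lemma 3.2, the minimum is $(\pi\beta_*+o(1))/(B\log B)$. $\square$

### A.6 Proof of Theorem 3.4

The difficulty is that $F_L$ may follow an arbitrary increasing transform of $W$. The next lemma finds a level at which that transform grows at a controlled rate, and examines the corner of $W$ there.

From now on, $\delta=\min(\kappa,1-\pi_p)/10$ and $I=[4\delta,6\delta]$.

**Lemma A.2.** *Let $v\in\{v^u,v^p\}$ have unequal coordinates, and let $0<\varepsilon\le\delta$ and $k\ge2$. Let $p$ be a nonconstant real polynomial of degree at most $D$ with*
$$\max_{[0,10\delta]}|p'|\le e^k\max_I|p'|.$$
*Suppose that for each $t\in[3\delta,7\delta]$ there is a real polynomial $q_t$ of degree at most $D$ with*
$$p\big(W((t,t)+xv)-\varepsilon\big)\le q_t(x)\le p\big(W((t,t)+xv)+\varepsilon\big)\qquad(|x|\le\delta). \tag{9}$$
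*Then $\varepsilon\ge c/(D+k\log k)$.*

*Proof.* Put $K=k/\delta$ and $T=D+K\log K$. It suffices to show $\varepsilon\ge c/T$, so assume $\varepsilon\le1/(4T)$.

Let $t$ maximize $|p'(t)|e^{-K\operatorname{dist}(t,I)}$ over $[0,10\delta]$. The hypothesis on $p'$ forces $\operatorname{dist}(t,I)\le\delta$ and $p'(t)\ne0$. By maximality,
$$|p'(t+x)|\le|p'(t)|e^{K|x|}\qquad(|x|\le3\delta).$$
Define
$$\bar p(x)=\frac{p(t+x)-p(t)}{|p'(t)|},\qquad\bar q(x)=\frac{q_t(x)-p(t)}{|p'(t)|},\qquad V(x)=W((t,t)+xv)-t .$$
Then $|\bar p(x)|\le|x|e^{K|x|}$ for $|x|\le3\delta$, and $|V(x)|\le|x|$. By (9),
$$|\bar q(x)|\le e\,(|x|+1/T)e^{K|x|}\qquad(|x|\le\delta).$$

Apply Lemma A.1 to $\bar p$ and $\bar q/e$, with $r=1/T$ and $R=2/T\le\delta$. Since $T\ge K\log K$, we have $K\log T\le2T$. So the exponent in that lemma is at most $C$ for $|w|\le1/T$, and both polynomials are bounded by $C/T$ on this disc. Cauchy's estimate gives
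$$|\bar p''(x)|,\ |\bar q''(x)|\le CT\qquad(|x|\le1/(2T)). \tag{10}$$

Let $0<h\le1/(4T)$. By (9), (10) and Taylor's formula,
$$|\bar q(x)-\bar p'(0)V(x)|\le C(\varepsilon+Th^2)\qquad\text{for }x\in\{-h,0,h\},$$
where $|\bar p'(0)|=1$. By (10), the second difference of $\bar q$ at these three points has modulus at most $CTh^2$. The second difference of $V$ is
$$V(h)+V(-h)-2V(0)=\kappa|v_2-v_1|\,h .$$
Hence $\kappa|v_2-v_1|h\le C(\varepsilon+Th^2)$. Taking $h$ to be a small constant multiple of $1/T$ proves the lemma. $\square$

*Proof of Theorem 3.4.* **Lower bounds.** If $\mathrm{exc}(L)\ge\delta$, there is nothing to prove. Otherwise take any $\varepsilon\in(\mathrm{exc}(L),\delta]$. Then
$$W(z)\ge W(z')+\varepsilon\ \Longrightarrow\ F_L(z)>F_L(z'). \tag{11}$$
Let $v^0=v^u$ if $B_u\le B_p$, and $v^0=v^p$ otherwise. Define
$$p(t)=F_L\big(tv^0/W(v^0)\big).$$
For $t\in[0,10\delta]$, the argument lies in the square and has balanced risk $t$. The polynomial $p$ has degree at most $B$, and it is nonconstant by (11). By (F1), it satisfies the growth hypothesis of Lemma A.2 with $k=3B$. By (11), the polynomials $q_t(x)=F_L((t,t)+xv)$ satisfy (9).

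If $\pi_p\ne1/2$, then $v^0$ has unequal coordinates, and we apply Lemma A.2 with $v=v^0$ and $D=B$. If $\pi_p=1/2$, we apply it with $v=v^u$ and $D=B_u$. Letting $\varepsilon\downarrow\mathrm{exc}(L)$ gives both lower bounds.

For the last statement of the theorem, take $v^0=v=v^u$, $D=B_u$ and $k=3B_u$. This uses only lines on which $a$ is constant.

**Upper bounds.** Since $W\le1$, we have $\mathrm{exc}(L)\le\min\{1,\mathrm{rat}(L)-1\}$. Theorem 3.3 therefore gives the bound $C/(B\log B)$ at every prior.

If $\pi_p=1/2$, then $W=a+\kappa(2u-1)_+$. By (F4) and Lemma 3.1, some $F_L$ is uniformly within $C/B_u$ of $W$, and its excess is at most twice that. Taking the better of the two estimators completes the proof. $\square$

### A.7 Proof of Theorem 3.5

*Proof.* **Lower bound.** Let $L$ satisfy (3). We may assume $\varepsilon\le\delta$. Take $v^0$ as in A.6.

On a line parallel to $v^0$, only one of $a,u$ varies. In that variable, $F_L$ is a Bernstein polynomial of degree $B$ with coefficients bounded by $e^m$. It is therefore bounded on $\Gamma_y$ by $e^m\cosh^By\le e^{m+By^2/2}$.

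Apply (F2) with $D=\lceil4\sqrt{Bm}\rceil$ and $y=D/B$. On each such line, $F_L$ is approximated by a polynomial of degree at most $D$ to within
$$2e^m(B/D)e^{-D^2/(2B)}\le1/4 .$$
Let $p$ and $q_t$ be these approximations to $F_L(tv^0/W(v^0))$ and $F_L((t,t)+xv^0)$. The margin of one in (3) ensures that they satisfy (9).

The margin also gives $p(6\delta)-p(4\delta)\ge1/2$, so $\max_I|p'|\ge1/(4\delta)$. By (F3),
$$\max_{[0,10\delta]}|p'|\le D^2(e^m+1)/(5\delta).$$
Since $D\le5B$ and $e^m\ge B^8$, the growth hypothesis holds with $k=2m$. Lemma A.2 gives $\varepsilon\ge c/(\sqrt{Bm}+m\log m)$.

**First upper bound.** Let $D=\lfloor\sqrt{Bm}/2\rfloor$. The difference $b-a$ is affine in $(a,u)$. By (F4), there is a polynomial $G$ of degree at most $D$ that is bounded by $C$ for $(a,u)\in[0,1]^2$ and satisfies $|G-W|\le C_1/D$.

With $\varepsilon=4C_1/D$, the objective $2G/\varepsilon$ satisfies the implication in (3). Lemma 3.1 realizes it with
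$$|L|\le CD(B+1)^2e^{m/2}\le e^m$$
for $B\ge C$. Hence $\mathcal E(m)\le C/\sqrt{Bm}$.

**Second upper bound.** Let $D=\lfloor c_0m\rfloor$ for a small constant $c_0$. Since $\pi\beta_*/2<1$, for large $B$ the construction of Section 3.1 gives a homogeneous polynomial $H$ of degree $D$ with $|\log(H/W^D)|\le1/\log D$.

Put $G(a,b)=H(1+a,1+b)$, and note that $W(1+a,1+b)=1+W(a,b)$. Then $1/2\le G\le2^{D+1}$ for $(a,b)\in[0,1]^2$. If $W(z)\ge W(z')+\varepsilon$ with $\varepsilon=6/(D\log D)$, then
$$\log\frac{G(z)}{G(z')}\ge\frac{D\varepsilon}2-\frac2{\log D}=\frac1{\log D}.$$
So $2G\log D$ satisfies the implication in (3).

For $(a,u)\in[0,1]^2$ we have $|b|\le C$, so (F1) bounds this polynomial there by $C^D$. Lemma 3.1 realizes it with
$$|L|\le(B+1)^2e^{2D}C^D\le e^m$$
when $c_0$ is small enough. Hence $\mathcal E(m)\le C/(m\log m)$. The smaller of the two upper bounds has the stated order. $\square$

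## B Limitations

The results concern exact minimizers of a fixed expected batch objective that sees a classifier only through its predictions. They give no iteration count for stochastic gradient descent. In view of Theorem 3.5, PC-PU marks a theoretical limit, and we do not propose it as a practical training method.

Algorithm 1 of [1] updates a Lagrange multiplier across batches, so our lower bounds do not apply to it.

The benchmark is the best value of (1) in an arbitrary hypothesis class. The task is easier if only exactly balanced competitors count, as in the equality-constrained program of [1]. In that case $a+b+\tau(a-b)^2$ can be estimated with $B=2$, and its minimizer has worst-class error within $1/(8\tau)$ of the best such competitor.
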